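\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\Fam}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\artanh}{\operatorname{artanh}}
\allowdisplaybreaks

\title{Square-Root Scaling Laws for Disturbance Rejection in Distributed Formation Control with Asymmetric Gains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study formations of double-integrator vehicles on arbitrary undirected information graphs. Each vehicle feeds back its own velocity, with a common gain, and its position relative to its neighbors. We ask how small the $H_\infty$ norm from disturbances to position errors can be made by choosing the position gains. With bounded symmetric gains the norm is at least of order $1/\lambda$, where $\lambda$ is the least eigenvalue of the graph Laplacian grounded at the reference vehicles.

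\smallskip

Asymmetry replaces $\lambda$ by its square root. Suppose that the gains of each vehicle are nonnegative with Euclidean norm at most $g$, and that the velocity gain exceeds a bound depending only on $g$ and the maximum degree. Then the least possible norm is exactly $1/(g\sqrt\lambda)$, on every graph.

\smallskip

We then treat mistuning, in which the gains must stay within $\eps$ of a nominal value $k_0$. On graph families of subexponential growth the optimal norm has order $\lambda^{-1/2}$ as $\lambda\to0$, for every $\eps\in(0,k_0)$, every positive velocity gain and every placement of the references. For a bounded-degree family with growth rate $m$, under an explicit damping condition, this law holds when $\rho=(k_0+\eps)/(k_0-\eps)$ exceeds $\sqrt m$. Below that threshold, if the family is closed under taking connected subgraphs, the worst-case exponent is exactly $1-\log\rho/\log m$. A main ingredient is a sharp condition, valid on every graph, under which the $H_\infty$ norm of an asymmetric formation equals its static gain.
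\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}\label{sec:intro}

A large group of vehicles is to hold a prescribed shape while moving at constant velocity. A few reference vehicles follow the desired trajectory exactly. Every other vehicle measures only its own velocity and its position relative to its neighbors in an \emph{information graph}. If neighbors weigh each other equally, the formation becomes sluggish and sensitive to disturbances as it grows.

\smallskip

Hao, Barooah and Mehta~\cite{HBM} proposed a remedy for lattices with the reference vehicles on one face. Each vehicle raises its gain toward the references by a small amount $\eps$ and lowers the opposite gain by the same amount. To first order in $\eps$, this \emph{mistuning} changes the stability margin from order $n_1^{-2}$ to order $n_1^{-1}$, where $n_1$ is the depth of the lattice. They left two questions open: what happens on other graphs, and what mistuning does to the sensitivity to disturbances, which they examined only numerically.

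\smallskip

This paper addresses the two questions together. We measure sensitivity by the $H_\infty$ norm used in~\cite{HBM}, and we minimize it over the position gains on an arbitrary graph. The square root seen in~\cite{HBM} turns out to be a general law for this norm. The volume growth of the graph decides how much asymmetry is needed to reach it.

\subsection{Related literature}

Mistuning of platoons was introduced in~\cite{BMH}. Hao and Barooah~\cite{HB} later showed that, for fixed $\eps$, the stability margin of the mistuned lattice stays bounded away from zero. Such a margin does not imply robustness, because the closed loop is far from normal. In platoons with two integrators in the open loop, the asymmetry that produces a uniform margin also produces exponential amplification~\cite{TVS,HMHS15}. For platoons with one integrator, Herman \emph{et al.}~\cite{HMHS17} give a condition under which the $H_\infty$ norm between vehicles is bounded by the static gain. These results concern chains and lattices, as do the limits for stochastic disturbances in~\cite{BJMP}.

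\smallskip

The closest result on other graphs is due to Pirani, Sandberg and Johansson~\cite{PSJ}. For first-order agents on a \emph{tree} with one leader, they show that directing all edges away from the leader replaces the $H_\infty$ norm by its square root. Their proof uses a factorization of the grounded Laplacian that is special to trees. For other directed graphs they give bounds, and they do not optimize the gains. For positive systems, the $H_\infty$ norm is a static gain and structured design is convex~\cite{TL,Rantzer}. This gives algorithms but no scaling law, and it does not cover lightly damped vehicles.

\smallskip

Square-root limits on the benefit of asymmetry are familiar for Markov chains~\cite{CLP}. In particular, Chatterjee~\cite{Chatterjee} bounds the singular value gap of a generator by a constant times the square root of the gap of its symmetrization. Kolchinsky, Ohga and Ito~\cite{KOI} recently proved the conjecture of Uhl and Seifert~\cite{US} that the eigenvalues of a weakly asymmetric generator lie in a thin ellipse. We need a counterpart of that statement for the resolvent norm.

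\subsection{Contributions of this paper}

There are three contributions. First, we find the optimal nonnegative gains under a Euclidean bound on the gains of each vehicle, given enough damping. They are read off the slowest mode of the symmetric formation, and on every graph they achieve exactly the square root.

\smallskip

Second, we give a sharp damping condition under which the $H_\infty$ norm equals the static gain. For a large formation the required velocity gain is proportional to the asymmetry. Lightly damped formations can therefore be mistuned on any graph without creating a resonance.

\smallskip

Third, we solve the mistuning problem above this damping level. We obtain an exact formula for the optimum on each graph. We also obtain the exact worst-case exponent for each infinite bounded-degree family closed under taking connected subgraphs. In particular, arbitrarily small mistuning achieves the square-root law whenever the vehicles keep a minimum separation in physical space and communicate over a bounded range.

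\smallskip

Section~\ref{sec:results} states the problem and the results. Section~\ref{sec:dynamics} reduces the $H_\infty$ norm to the static gain. Sections~\ref{sec:sqrt} and~\ref{sec:mistuning} treat unrestricted asymmetry and mistuning, respectively. Section~\ref{sec:discussion} discusses sharpness, other controllers and earlier work.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Problem statement and main results}\label{sec:results}

\subsection{Problem statement}

The information graph is a finite, connected, simple, undirected graph with degrees at most $\Delta$. Its nodes are $N\ge1$ real vehicles and at least one reference vehicle. The set of neighbors of node $i$ is $\Nb_i$. We use the model of~\cite{HBM}. In each coordinate, the position error $p_i$ of a real vehicle obeys
\begin{align}\label{eq:model}
\ddot p_i=-\sum_{j\in\Nb_i}k_{ij}(p_i-p_j)-b_0\dot p_i+w_i,\qquad i=1,\dots,N,
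\end{align}
where $k_{ij}\ge0$, $b_0>0$, and $w_i$ is a disturbance. A reference vehicle has $p_j=0$. Accordingly, every vector in $\R^N$ is extended by zero to the references.

\begin{assumption}\label{as:conn}
The real vehicles induce a connected subgraph.
\end{assumption}

This assumption holds throughout. It costs nothing, since otherwise~\eqref{eq:model} splits into independent formations.

Inequalities between vectors or matrices are entrywise, $x_+=\max(x,0)$, and $\|\cdot\|$ is the Euclidean or spectral norm. Define the $N\times N$ matrix $L=L(k)$ by
\begin{align*}
(Lf)_i=\sum_{j\in\Nb_i}k_{ij}(f_i-f_j).
\end{align*}
Thus $L=\operatorname{diag}(\kappa_i)-K$, where $\kappa_i=\sum_{j\in\Nb_i}k_{ij}$ and $K\ge0$ holds the gains between real vehicles. Let $\bar\kappa=\max_i\kappa_i$, and let $\sigma=\sigma(k)$ be the least singular value of $L$.

\begin{definition}
If~\eqref{eq:model} is asymptotically stable, its \emph{disturbance gain} is
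\begin{align*}
\Gamma(k)=\sup_{\omega\in\R}\big\|\big((-\omega^2+\imath b_0\omega)I+L\big)^{-1}\big\|.
\end{align*}
Otherwise $\Gamma(k)=\infty$. The \emph{stability margin} $S$ of a stable formation is the distance from its closed-loop eigenvalues to the imaginary axis.
\end{definition}

Taking $\omega=0$ shows that $\Gamma\ge1/\sigma$. The number $1/\Gamma$ is a robust stability margin: it is the least norm of a complex perturbation of $L$ that destroys stability~\cite{HP}.

The graph enters through the grounded Laplacian $L_0$, which is $L$ with all gains equal to one. Its least eigenvalue is
\begin{align}\label{eq:lambda}
\lambda=\min_{\|f\|=1}\En(f),\qquad \En(f)=\sum_{\text{edges }\{i,j\}}(f_i-f_j)^2 .
\end{align}
Let $\phi>0$ be the corresponding unit eigenvector. If all gains are at most $g$ and $k_{ij}=k_{ji}$ between real vehicles, then $\sigma\le\phi^TL\phi\le g\lambda$. Hence symmetric control, even with heterogeneous gains, has
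\begin{align}\label{eq:sym}
\Gamma\ge\frac1{g\lambda}.
\end{align}

\subsection{Main result I: Disturbance gain with unrestricted asymmetry}

\begin{theorem}\label{thm:sqrt}
Let $g>0$. All nonnegative gains with $\sum_{j\in\Nb_i}k_{ij}^2\le g^2$ for every $i$ satisfy
\begin{align}\label{eq:sqrt}
\Gamma\ge\frac{1}{g\sqrt\lambda}.
\end{align}
If $b_0^2\ge2g\sqrt\Delta$, equality holds for the gains
\begin{align}\label{eq:gains}
k_{ij}=g\,\frac{(\phi_i-\phi_j)_+}{\psi_i},\qquad \psi_i=\Big(\sum_{l\in\Nb_i}(\phi_i-\phi_l)_+^2\Big)^{1/2},
\end{align}
and these gains also give $S\ge g/b_0$.
\end{theorem}

Each vehicle thus listens only to those neighbors whose error in the slowest symmetric mode is smaller than its own, and weighs them in proportion to the difference. This design is as asymmetric as possible and needs strong damping. The next two results remove these features.

\subsection{Main result II: A damping condition that excludes resonance}

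Let
\begin{align*}
\Pi=\{z\in\mathbb C:\ b_0^2\re z+(\im z)^2\ge0\}.
\end{align*}
This region contains $s^2+b_0s$ whenever $\re s\ge0$. Indeed, for $s=a+\imath\omega$ the defining expression is $b_0^2(a^2+ab_0-\omega^2)+\omega^2(2a+b_0)^2$.

\begin{theorem}\label{thm:res}
Suppose that one of the following holds.
\begin{itemize}
\item[(a)] The gains are nonnegative, $L$ is nonsingular, and $b_0^2\ge2\bar\kappa$.
\item[(b)] The gains are positive, there is $\delta\in[0,1)$ with $|k_{ij}-k_{ji}|\le\delta(k_{ij}+k_{ji})$ on every edge between real vehicles, and
\begin{align}\label{eq:damp}
b_0^2\ \ge\ 2\delta^2\bar\kappa+2(1-\delta^2)\sigma .
\end{align}
\end{itemize}
Then $\|(zI+L)^{-1}\|\le1/\sigma$ for all $z\in\Pi$. In particular, the formation is stable and $\Gamma=1/\sigma$.
\end{theorem}

Part (a) is a standard diagonal dominance argument, and the content lies in (b). Condition~\eqref{eq:damp} cannot be weakened for any values of $\delta$ and $\sigma<\bar\kappa$; see Section~\ref{sec:sharp}.

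\subsection{Main result III: Disturbance gain with mistuned control}

Fix $0<\eps<k_0$. As in~\cite{HBM}, gains are \emph{admissible} if $|k_{ij}-k_0|\le\eps$ for all $i$ and $j\in\Nb_i$. Write
\begin{align*}
k_\pm=k_0\pm\eps,\qquad \rho=\frac{k_+}{k_-},\qquad
\sigma_\eps=\max_k\sigma(k),\qquad \Gamma_\eps=\inf_k\Gamma(k),
\end{align*}
where $k$ ranges over admissible gains. Define the nonlinear operator
\begin{align}\label{eq:H}
(Hf)_i=\sum_{j\in\Nb_i}\big[k_0(f_i-f_j)+\eps|f_i-f_j|\big]=\max_k\,(L(k)f)_i .
\end{align}
Let $V(r)$ be the largest number of nodes within graph distance $r$ of a single node.

\begin{theorem}\label{thm:opt}
For every formation,
\begin{align}\label{eq:var}
\sigma_\eps=\min_{f\ge0,\ \|f\|=1}\|(Hf)_+\| .
\end{align}
For each minimizer $f$, there are admissible gains attaining $\sigma_\eps$ with $k_{ij}=k_+$ if $f_i>f_j$ and $k_{ij}=k_-$ if $f_i<f_j$. Moreover,
\begin{align}\label{eq:bounds}
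\frac{k_+\sqrt\lambda}{W}\ \le\ \sigma_\eps\ \le\ k_0\lambda+\eps\sqrt{2\Delta\lambda},
\end{align}
where
\begin{align}\label{eq:W}
W=\sum_{r\ge1}(1-\rho^{-1})\rho^{1-r}\min\Big\{\sqrt{rV(r-1)},\ \lambda^{-1/2}\Big\}.
\end{align}
If $b_0^2\ge2\Delta k_+\eps^2/k_0^2+2\sigma_\eps$, the same gains minimize $\Gamma$, and $\Gamma_\eps=1/\sigma_\eps$.
\end{theorem}

To state scaling laws, let $\Fam$ be a family of finite connected graphs of unbounded size with degrees at most $\Delta$. Let $V_\Fam(r)$ be the maximum of $V(r)$ over $\Fam$. Since $V_\Fam(r+r')\le V_\Fam(r)V_\Fam(r')$, the \emph{growth rate}
\begin{align}\label{eq:m}
m=\lim_{r\to\infty}V_\Fam(r)^{1/r}\ \ge1
\end{align}
exists. The growth is \emph{subexponential} if $m=1$. Statements as $\lambda\to0$ range over all graphs in $\Fam$ and all placements of the reference vehicles. Implied constants depend only on $\Fam$, $k_0$, $b_0$ and $\eps$.

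\begin{theorem}\label{thm:scaling}
Suppose that $b_0^2>2\Delta k_+\eps^2/k_0^2$.
\begin{itemize}
\item[(a)] If $\rho>\sqrt m$, then $\Gamma_\eps=\Theta(\lambda^{-1/2})$ as $\lambda\to0$.
\item[(b)] If $\rho\le\sqrt m$, then
\begin{align}\label{eq:exponent}
\limsup_{\lambda\to0}\frac{\log\Gamma_\eps}{\log(1/\lambda)}\ \le\ 1-\frac{\log\rho}{\log m}.
\end{align}
Equality holds if $\Fam$ is closed under taking connected subgraphs.
\end{itemize}
\end{theorem}

For example, the family of all connected graphs with degrees at most $\Delta\ge3$ has $m=\Delta-1$. So any amount of mistuning lowers the exponent below the symmetric value $1$ of~\eqref{eq:sym}, on all bounded-degree graphs. Under the damping condition, a gain ratio above $\sqrt{\Delta-1}$ always gives the exponent $1/2$, and a ratio below $\sqrt{\Delta-1}$ does not always do so.

\begin{corollary}\label{cor:subexp}
If $\Fam$ has subexponential growth, then $\Gamma_\eps=\Theta(\lambda^{-1/2})$ as $\lambda\to0$, for every $b_0>0$ and all $0<\eps<k_0$.
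\end{corollary}

If the nodes lie in $\R^3$ with a fixed minimum separation and the edges have bounded length, then $V_\Fam(r)=O(r^3)$ and the corollary applies. As an illustration, take a $D$-dimensional square lattice with a \emph{single} reference vehicle. It is standard that $1/\lambda$ has order $N\log N$ for $D=2$ and order $N$ for $D\ge3$. Optimal mistuning reduces the disturbance gain to order $\sqrt{N\log N}$ and $\sqrt N$, respectively.

For the formation studied in~\cite{HBM} the answer is explicit.

\begin{corollary}\label{cor:lattice}
Consider an $n_1\times\dots\times n_D$ lattice whose references fill one face normal to the first axis. Use the gains of~\cite{HBM}: $k_+$ toward that face, $k_-$ away from it, and $k_0$ in all other directions. For every size and every $\eps\in(0,k_0)$ these gains attain $\sigma_\eps$, and
\begin{align}\label{eq:lattice}
2\eps\sqrt\lambda\le\sigma_\eps\le2\eps\sqrt\lambda+k_0\lambda,\qquad \sqrt\lambda=2\sin\frac{\pi}{4n_1-2}.
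\end{align}
If $k_0b_0^2>4\eps^2$, they minimize $\Gamma$ for all large $n_1$, and $\Gamma_\eps\sim n_1/(\pi\eps)$. If $k_0b_0^2<4\eps^2$, their disturbance gain grows at least exponentially in $n_1$.
\end{corollary}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Closed-loop dynamics: Static and dynamic gains}\label{sec:dynamics}

\subsection{The static gain}

The matrix $L$ has nonpositive off-diagonal entries and nonnegative row sums. By the theory of M-matrices~\cite[Ch.~6]{BP}, $L^{-1}\ge0$ whenever $L$ is nonsingular. If all gains are positive, then $L$ is irreducible by Assumption~\ref{as:conn} and has a positive row sum. In that case $L$ is nonsingular and $L^{-1}>0$.

\begin{lemma}\label{lem:PF}
Let the gains be nonnegative.
\begin{itemize}
\item[(i)] If $f\ge0$ and $Lf\le y$, then $\sigma\|f\|\le\|y\|$.
\item[(ii)] If $L$ is nonsingular and $L^TLf=\mu^2f$ with $f>0$ and $\mu>0$, then $\sigma=\mu$.
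\item[(iii)] If the gains are positive, there are $\hat u,\hat v>0$ with $L\hat v=\sigma\hat u$ and $L^T\hat u=\sigma\hat v$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
Claim (i) is trivial if $\sigma=0$, and otherwise follows from $0\le f\le L^{-1}y$. The matrix $L^{-1}L^{-T}$ is nonnegative and has spectral radius $\sigma^{-2}$. A positive eigenvector of a nonnegative matrix belongs to its spectral radius, which gives (ii). For (iii), let $\hat v$ be the Perron vector of this matrix and put $\hat u=\sigma L^{-T}\hat v$.
\end{IEEEproof}

\subsection{The gain at other frequencies}

We bound $\|(zI+L)f\|$ from below by pairing $(zI+L)f$ with a test vector that has the same phases as $f$. The moduli of the test vector are supplied by the following lemma, which is proved in the Appendix.

\begin{lemma}\label{lem:weight}
Let the gains be positive. For every $v>0$ there is $u>0$ such that
\begin{align}
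u_i(Kv)_i-v_i(K^Tu)_i&=\sigma(v_i^2-u_i^2)\quad\text{for all }i,\label{eq:balance}\\
u^TLv&\ge\tfrac{\sigma}{2}\big(\|u\|^2+\|v\|^2\big).\label{eq:coercive}
\end{align}
\end{lemma}

The weights $u_ik_{ij}v_j$ may be very asymmetric on individual edges. The purpose of~\eqref{eq:balance} is to make them no more asymmetric than the gains in mean square. The computation that shows this is the entropy production identity for Markov chains~\cite{Schnakenberg}.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:res}]
Fix $z\in\Pi$ and $f\in\mathbb C^N$. We must show that $\|(zI+L)f\|\ge\sigma\|f\|$.

(a) We have $|z+\kappa_i|^2-\kappa_i^2=|z|^2+2\kappa_i\re z$. This is nonnegative: that is clear if $\re z\ge0$, and otherwise it is at least $(\im z)^2+b_0^2\re z$. Hence $L|f|\le|(zI+L)f|$ entrywise, and Lemma~\ref{lem:PF}(i) applies.

(b) By continuity we may assume $f_i=v_ie^{\imath\theta_i}$ with $v>0$. Take $u$ from Lemma~\ref{lem:weight}. For each edge $e=\{i,j\}$ between real vehicles put
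\begin{align*}
A_{ij}=u_ik_{ij}v_j,\qquad T_e=A_{ij}+A_{ji},\qquad t_e=\frac{|A_{ij}-A_{ji}|}{T_e}\in[0,1).
\end{align*}
Define
\begin{align*}
M=u^Tv,\quad T=\sum_eT_e,\quad Q=\sum_eT_et_e^2,\quad
P=\tfrac\sigma2\|u-v\|^2,\quad \Lambda=\sigma M+P=\tfrac\sigma2(\|u\|^2+\|v\|^2).
\end{align*}

\emph{Step 1: $Q+\Lambda\le b_0^2M/2$.} Multiply~\eqref{eq:balance} by $\log(u_i/v_i)$ and sum over $i$. Since $(x^2-y^2)\log(x/y)\ge2(x-y)^2$ for $x,y>0$, we obtain
\begin{align*}
\sum_{e=\{i,j\}}(A_{ij}-A_{ji})\Big(\log\frac{A_{ij}}{A_{ji}}-\log\frac{k_{ij}}{k_{ji}}\Big)
=-\sigma\sum_i(u_i^2-v_i^2)\log\frac{u_i}{v_i}\le-4P .
\end{align*}
Here $|\log(A_{ij}/A_{ji})|=2\artanh t_e$ and $|\log(k_{ij}/k_{ji})|\le2\artanh\delta$. Because $\artanh$ is convex on $[0,1)$, the term for $e$ on the left is at least
\begin{align*}
2T_et_e(\artanh t_e-\artanh\delta)\ \ge\ \frac{2T_et_e(t_e-\delta)}{1-\delta^2}\ \ge\ \frac{T_e(t_e^2-\delta^2)}{1-\delta^2}.
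\end{align*}
Therefore $Q+4(1-\delta^2)P\le\delta^2T$, and so $Q+P\le\delta^2(T+P)$. Next, $T=u^TKv$, so~\eqref{eq:coercive} gives $T+\Lambda\le\sum_i\kappa_iu_iv_i\le\bar\kappa M$. That is, $T+P\le(\bar\kappa-\sigma)M$. By~\eqref{eq:damp},
\begin{align*}
Q+\Lambda=\sigma M+Q+P\le\big[\sigma+\delta^2(\bar\kappa-\sigma)\big]M\le\tfrac12b_0^2M .
\end{align*}

\emph{Step 2: the pairing.} Let $Z=\sum_iu_ie^{-\imath\theta_i}\big((zI+L)f\big)_i$. Then
\begin{align*}
Z=zM+u^TLv+X+\imath Y,\qquad X+\imath Y=\sum_{i,j}A_{ij}\big(1-e^{\imath(\theta_j-\theta_i)}\big),
\end{align*}
with $X,Y$ real. If $\theta_e$ is the phase difference across $e$, then
\begin{align*}
X=\sum_eT_e(1-\cos\theta_e)\ge\tfrac12\sum_eT_e\sin^2\theta_e,\qquad |Y|\le\sum_eT_et_e|\sin\theta_e| .
\end{align*}
Completing the square on each edge gives $X+\eta Y\ge-\eta^2Q/2$ for every real $\eta$. Choose $\eta=2\im z/b_0^2$. Since $z\in\Pi$,
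\begin{align*}
\re z+\eta\im z\ge(\im z)^2/b_0^2=\eta^2b_0^2/4 .
\end{align*}
Using~\eqref{eq:coercive} and Step 1, we get
\begin{align*}
\sqrt{1+\eta^2}\,|Z|\ \ge\ \re\big[(1-\imath\eta)Z\big]\ \ge\ \Lambda+\frac{\eta^2}{2}\Big(\frac{b_0^2M}{2}-Q\Big)\ \ge\ \Big(1+\frac{\eta^2}{2}\Big)\Lambda .
\end{align*}
Hence $|Z|\ge\Lambda\ge\sigma\|u\|\|f\|$. Since $|Z|\le\|u\|\,\|(zI+L)f\|$, the resolvent bound follows.

In both cases $(s^2+b_0s)I+L$ is invertible for $\re s\ge0$, so the formation is stable. The bound gives $\Gamma\le1/\sigma$, with equality at $\omega=0$.
\end{IEEEproof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Disturbance gain with unrestricted asymmetry}\label{sec:sqrt}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:sqrt}]
Since $(L_0\phi)_i=\lambda\phi_i>0$, every real vehicle has a neighbor at which $\phi$ is smaller. Thus $\psi>0$. Each edge contributes to $\|\psi\|^2$ only at its higher end, so $\|\psi\|^2=\En(\phi)=\lambda$.

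For any gains within the stated bound, the Cauchy--Schwarz inequality gives
\begin{align*}
(L\phi)_i\le\sum_{j\in\Nb_i}k_{ij}(\phi_i-\phi_j)_+\le g\psi_i .
\end{align*}
By Lemma~\ref{lem:PF}(i), $\sigma\le g\sqrt\lambda$. This proves~\eqref{eq:sqrt}.

Now take the gains~\eqref{eq:gains}. Ordering the vehicles by $\phi$ makes $L$ triangular, with diagonal entries $\kappa_i\in[g,g\sqrt\Delta]$. In particular, $L$ is nonsingular. We have $L\phi=g\psi$ and
\begin{align*}
(L^T\psi)_i=g\sum_{j\in\Nb_i}\big[(\phi_i-\phi_j)_+-(\phi_j-\phi_i)_+\big]=g(L_0\phi)_i=g\lambda\phi_i ,
\end{align*}
where we used that $(\phi_j-\phi_i)_+=0$ when $j$ is a reference. Hence $L^TL\phi=g^2\lambda\phi$, and $\sigma=g\sqrt\lambda$ by Lemma~\ref{lem:PF}(ii). Since $b_0^2\ge2\bar\kappa$, Theorem~\ref{thm:res}(a) gives equality in~\eqref{eq:sqrt}.

The closed-loop eigenvalues are the roots of the polynomials $s^2+b_0s+\kappa_i$. Real roots are at most $-\kappa_i/b_0$, and nonreal roots have real part $-b_0/2\le-\kappa_i/b_0$. Thus $S\ge g/b_0$.
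\end{IEEEproof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Optimal mistuning}\label{sec:mistuning}

Under mistuning a vehicle cannot ignore any neighbor, so errors also travel toward the references. We show that the optimal gains attenuate this backward influence by a factor $\rho$ per edge. The influence is collected from about $m^r$ vehicles within distance $r$, which costs a factor $m^{r/2}$ in the Euclidean norm. The threshold $\rho=\sqrt m$ comes from comparing these two rates.

\subsection{A gradient estimate}

\begin{lemma}\label{lem:grad}
For every $f\ge0$ we have $k_+\sqrt{\En(f)}\le W\,\|(Hf)_+\|$, with $W$ as in~\eqref{eq:W}.
\end{lemma}

\begin{IEEEproof}
Call a path $x_0,\dots,x_n$, with $n\ge0$, descending if $f$ strictly decreases along it. For each node $i$ put
\begin{align*}
q_i=\max\ \sum_{t=0}^{n-1}\rho^{-t}\big(f_{x_t}-f_{x_{t+1}}\big),
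\end{align*}
where the maximum is over descending paths with $x_0=i$. Then $q\ge0$, and $q$ vanishes at the references. If $j\in\Nb_i$ and $f_i>f_j$, then prefixing $i$ to an optimal path from $j$ shows that $q_i\ge f_i-f_j+q_j/\rho$. Summing edge by edge, we find
\begin{align}\label{eq:pair}
q^THf=\sum_{\text{edges},\ f_i>f_j}(f_i-f_j)(k_+q_i-k_-q_j)\ \ge\ k_+\En(f).
\end{align}

It remains to bound $\|q\|$. Let $a_r=(1-\rho^{-1})\rho^{1-r}$, so that $\rho^{-t}=\sum_{r>t}a_r$. Let $\Omega_r(i)$ be $f_i$ minus the least value of $f$ within distance $r$ of $i$. Along an optimal path from $i$,
\begin{align*}
q_i=\sum_{r\ge1}a_r\big(f_i-f_{x_{\min(r,n)}}\big)\le\sum_{r\ge1}a_r\Omega_r(i).
\end{align*}
We estimate $\|\Omega_r\|$ in two ways. First, $0\le\Omega_r\le f$, so $\|\Omega_r\|^2\le\En(f)/\lambda$. Second, put $e_x=\sum_{j\in\Nb_x}(f_x-f_j)_+^2$, so that $\sum_xe_x=\En(f)$. Join $i$ by a shortest path to a node attaining the minimum in $\Omega_r(i)$. The Cauchy--Schwarz inequality along this path gives
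\begin{align*}
\Omega_r(i)^2\le r\sum_{x:\ \operatorname{dist}(i,x)\le r-1}e_x .
\end{align*}
Summing over $i$ yields $\|\Omega_r\|^2\le rV(r-1)\En(f)$.

By the triangle inequality, $\|q\|\le W\sqrt{\En(f)}$. The lemma now follows from~\eqref{eq:pair} and $q^THf\le\|q\|\,\|(Hf)_+\|$.
\end{IEEEproof}

\subsection{The optimal gains}

In Lemma~\ref{lem:grad} the gains hidden in $H$ depend on $f$. We now show that a single choice of gains achieves the minimum in~\eqref{eq:var}. That an optimal bounded drift follows the gradient of a nonlinear eigenfunction is known for principal eigenvalues of elliptic operators~\cite{HNR}. Here the same structure appears for the least singular value.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:opt}]
Let $\mu$ be the minimum in~\eqref{eq:var}, let $f$ be a minimizer, and put $u=(Hf)_+$. For all admissible gains, $L(k)f\le u$. Hence $\sigma(k)\le\mu$ by Lemma~\ref{lem:PF}(i), and in particular $\mu>0$.

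The function $J(x)=\frac12\|(Hx)_+\|^2$ is convex on $\R^N$. For $x\ge0$, homogeneity gives
\begin{align*}
J(x)\ge\tfrac12\mu^2\|x\|^2\ge\mu^2\big(f^Tx-\tfrac12\big),
\end{align*}
with equality at $x=f$. So $f$ minimizes the convex function $J(x)-\mu^2f^Tx$ over $x\ge0$. It follows that $J$ has a subgradient $\xi\ge\mu^2f$ at $f$.

By~\eqref{eq:H}, the subgradients of $x\mapsto(Hx)_i$ at $f$ are the $i$-th rows of those admissible $L(k)$ for which $(L(k)f)_i=(Hf)_i$. Different rows involve different gains. The chain rule therefore gives $\xi=L^Tu$ for some admissible $L=L(k)$ with $Lf=Hf$. This last equation forces the stated values of $k_{ij}$ wherever $f_i\ne f_j$.

Since $L^{-T}>0$ and $L^Tu\ge\mu^2f$, we have $u>0$. Hence $Lf=Hf=u$ and $f=L^{-1}u>0$. Also,
\begin{align*}
f^T(L^Tu-\mu^2f)=\|u\|^2-\mu^2=0 .
\end{align*}
The vector in parentheses is nonnegative, so it vanishes. Thus $L^TLf=\mu^2f$, and $\sigma(k)=\mu$ by Lemma~\ref{lem:PF}(ii). This proves~\eqref{eq:var}.

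The lower bound in~\eqref{eq:bounds} follows from~\eqref{eq:var}, Lemma~\ref{lem:grad} and~\eqref{eq:lambda}. For the upper bound, test~\eqref{eq:var} with $\phi$ and use
\begin{align*}
\sum_i\Big(\sum_{j\in\Nb_i}|\phi_i-\phi_j|\Big)^2\le2\Delta\En(\phi)=2\Delta\lambda .
\end{align*}

Finally, admissible gains satisfy the asymmetry bound of Theorem~\ref{thm:res}(b) with $\delta=\eps/k_0$, and $\bar\kappa\le\Delta k_+$. Under the stated condition on $b_0$, the gains just constructed have $\Gamma=1/\sigma_\eps$. All admissible gains have $\Gamma\ge1/\sigma(k)\ge1/\sigma_\eps$.
\end{IEEEproof}

\begin{remark}
In the variables $x_i=f_i^2$, the square of~\eqref{eq:var} is a convex program on the simplex. Indeed, $((Hf)_i)_+^2$ is the maximum, over $d\ge0$ and admissible gains, of the convex functions $2d\sum_jk_{ij}(x_i-\sqrt{x_ix_j})-d^2x_i$. Once $f$ is known, the gains on edges with $f_i=f_j$ are any admissible solution of the linear equations $L(k)^THf=\sigma_\eps^2f$.
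\end{remark}

\subsection{Scaling laws}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:scaling}]
By~\eqref{eq:bounds}, $\sigma_\eps=O(\sqrt\lambda)$ as $\lambda\to0$. The damping condition of Theorem~\ref{thm:opt} therefore holds for all small $\lambda$, and for some $c>0$
\begin{align*}
c\,\lambda^{-1/2}\le\Gamma_\eps\le\frac{W}{k_+}\,\lambda^{-1/2}.
\end{align*}
For each $m'>m$, \eqref{eq:m} gives $\sqrt{rV(r-1)}=O((m')^{r/2})$, uniformly over $\Fam$. If $\rho>\sqrt m$, choose $m'<\rho^2$. Then $W=O(1)$, which proves (a).

Suppose now that $\rho\le\sqrt m$, so that $m>1$. Split~\eqref{eq:W} at $r_0=\lfloor\log(1/\lambda)/\log m'\rfloor$. Since $\sqrt{m'}>\rho$,
\begin{align*}
W\le O\Big(\sum_{r\le r_0}\big(\sqrt{m'}/\rho\big)^r\Big)+\rho^{-r_0}\lambda^{-1/2}
=O\big(\rho^{-r_0}\lambda^{-1/2}\big)=O\big(\lambda^{-1/2+\log\rho/\log m'}\big).
\end{align*}
Letting $m'$ decrease to $m$ proves~\eqref{eq:exponent}.

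For equality, assume that $\Fam$ is closed under taking connected subgraphs. Given $h$, take a ball of radius $h$ with $V_\Fam(h)$ nodes and a breadth-first spanning tree of it. Keep only the root, labeled $0$, and its largest branch. The resulting tree is in $\Fam$. Make $0$ the only reference, and label its only neighbor $1$. Then
\begin{align*}
(V_\Fam(h)-1)/\Delta\le N\le V_\Fam(h),
\end{align*}
so $N=m^{h+o(h)}$. Testing~\eqref{eq:lambda} with a constant vector gives $\lambda\le1/N$. Every $f$ satisfies $f_i^2\le h\En(f)$, which gives $\lambda\ge1/(Nh)$. Hence $1/\lambda=m^{h+o(h)}$.

Take any admissible gains on this tree. Put $y_1=1$, and $y_j=y_ik_{ij}/k_{ji}$ whenever $j$ is a child of a real vehicle $i$. Then $y_j\ge\rho^{-h}$ for all real vehicles $j$. Let $f=L^{-1}\mathbf 1$. The edges between real vehicles cancel in $y^TLf$, so
\begin{align*}
k_{10}f_1=y^TLf=\sum_jy_j\ge N\rho^{-h}.
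\end{align*}
Because $Lf>0$, every real vehicle has a neighbor at which $f$ is smaller. The least value of $f$ among real vehicles is therefore $f_1$. Consequently
\begin{align*}
\Gamma\ge\|L^{-1}\|\ge\frac{\|f\|}{\sqrt N}\ge f_1\ge\frac{N\rho^{-h}}{k_+}=(m/\rho)^h\,m^{o(h)} .
\end{align*}
Letting $h\to\infty$ gives equality in~\eqref{eq:exponent}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:subexp}]
The lower bound follows from $\Gamma_\eps\ge1/\sigma_\eps$ and~\eqref{eq:bounds}. For the upper bound, choose $\eps'\in(0,\eps]$ small enough to satisfy the damping condition of Theorem~\ref{thm:scaling}. Part (a) of that theorem applies to $\eps'$ because $m=1$, and $\Gamma_\eps\le\Gamma_{\eps'}$.
\end{IEEEproof}

\subsection{Lattices}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:lattice}]
Number the layers of real vehicles $t=1,\dots,n$ by their distance from the references, where $n=n_1-1$. Then $L=L_1\otimes I+I\otimes L_\perp$. Here $L_\perp$ is symmetric and positive semidefinite with $L_\perp\mathbf 1=0$, and
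\begin{align*}
L_1=(k_+I-k_-U)B,\qquad (Bf)_t=f_t-f_{t-1},\qquad (Ud)_t=d_{t+1},
\end{align*}
with $f_0=0$ and $d_{n+1}=0$. The grounded Laplacian of the chain is $B^TB=(I-U)B$. Its least eigenvalue equals that of the lattice and has the well-known value in~\eqref{eq:lattice}.

Let $\sigma_1$ be the least singular value of $L_1$. Since $\|U\|\le1$, we have $\sigma_1\ge(k_+-k_-)\sqrt\lambda=2\eps\sqrt\lambda$. Applying $L_1=k_0B^TB+\eps(I+U)B$ to the lowest eigenvector of $B^TB$ gives $\sigma_1\le k_0\lambda+2\eps\sqrt\lambda$.

Take $\hat u,\hat v$ from Lemma~\ref{lem:PF}(iii) for $L_1$. Then $B\hat v=\sigma_1(k_+I-k_-U)^{-1}\hat u>0$, so $\hat v$ increases with $t$. The vector $f=\hat v\otimes\mathbf 1$ thus satisfies $Hf=Lf$ and $L^TLf=\sigma_1^2f$. Lemma~\ref{lem:PF}(ii) gives $\sigma(k)=\sigma_1$, and~\eqref{eq:var} gives $\sigma_\eps\le\sigma_1$. This proves the optimality of $\sigma(k)$ and~\eqref{eq:lattice}.

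The matrix $L$ is orthogonally similar to a direct sum of blocks $L_1+\nu I$ with $\nu\ge0$, one of which has $\nu=0$. Suppose that $k_0b_0^2>4\eps^2$. The chain has $\delta=\eps/k_0$ and $\bar\kappa\le2k_0$, so it satisfies~\eqref{eq:damp} for large $n$. Since $z+\nu\in\Pi$ whenever $z\in\Pi$, Theorem~\ref{thm:res} gives $\Gamma=1/\sigma_\eps$. This value is optimal, and it is asymptotic to $n_1/(\pi\eps)$ by~\eqref{eq:lattice}.

Suppose instead that $k_0b_0^2<4\eps^2$, and put $z=-\omega^2+\imath b_0\omega$. Consider the recurrence
\begin{align*}
k_-f_{t+1}-(2k_0+z)f_t+k_+f_{t-1}=0 .
\end{align*}
At $z=0$ its characteristic roots are $1$ and $\rho$. Writing the root near $1$ as $e^x$, we have $z=-2\eps x+k_0x^2+O(x^3)$, and hence
\begin{align*}
\re x=\frac{\omega^2}{2\eps}\Big(1-\frac{k_0b_0^2}{4\eps^2}\Big)+O(\omega^3).
\end{align*}
For a small fixed $\omega>0$, the two roots are therefore distinct and lie outside the closed unit disk. The solution with $f_n=f_{n+1}=1$ then has $|f_0|$ exponentially small in $n$. Its restriction to $t=1,\dots,n$ has norm at least $1$, and $zI+L_1$ maps it to $(k_+f_0,0,\dots,0)^T$. Thus $\Gamma\ge1/(k_+|f_0|)$.
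\end{IEEEproof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Discussion}\label{sec:discussion}

\subsection{Sharpness of the damping condition}\label{sec:sharp}

Fix $0\le\delta<1$ and $0<\sigma<\bar\kappa$, and put $c=\bar\kappa-\sigma$. Place $N$ vehicles on a ring with gains $c(1\pm\delta)/2$ in the two directions, and link each vehicle to a reference with gain $\sigma$. Then $L$ is circulant, with eigenvalues
\begin{align*}
\mu(\theta)=\sigma+c(1-\cos\theta)+\imath\delta c\sin\theta,\qquad \theta\in\tfrac{2\pi}{N}\mathbb Z,
\end{align*}
and its least singular value is $\sigma$. To second order in $(\theta,\omega)$,
\begin{align*}
|\mu(\theta)-\omega^2+\imath b_0\omega|^2-\sigma^2=\sigma(c\theta^2-2\omega^2)+(\delta c\theta+b_0\omega)^2 .
\end{align*}
This quadratic form has determinant $\sigma c\,(b_0^2-2\sigma-2\delta^2c)$, which is negative exactly when~\eqref{eq:damp} fails. In that case the left side is negative on an open set, and $\Gamma>1/\sigma$ for all large $N$.

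\subsection{Other controllers}

Negative gains, controller dynamics and centralization cannot improve on the order $\lambda^{-1/2}$, as long as the static gain of the controller is bounded. Let $y$ collect the relative position errors on all edges, so that $\|y\|^2=\En(p)$. Let the control input be $-C_1(s)y-C_2(s)\dot p$, where $C_1$ and $C_2$ are any stable proper transfer matrices that stabilize the formation. The steady state $p=\phi$ is sustained by a constant disturbance of norm at most $\|C_1(0)\|\sqrt\lambda$. Hence the disturbance gain is at least $1/(\|C_1(0)\|\sqrt\lambda)$.

If each vehicle uses only its own edges, with static gains of Euclidean norm at most $g$, then $\|C_1(0)\|\le\sqrt2\,g$. Such controllers improve on~\eqref{eq:sqrt} by at most a factor $\sqrt2$.

\subsection{Comparison to earlier work}

On a tree with one reference, \eqref{eq:gains} makes each vehicle follow its parent. The identity $\sigma=g\sqrt\lambda$ is then the one in~\cite[Theorem~8]{PSJ}, where it follows from $L^TL=g^2L_0$. On graphs with cycles this factorization is in general unavailable. Theorem~\ref{thm:sqrt} shows that it is needed only on the single vector $\phi$, and that the resulting design is optimal.

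The gains of~\cite{HBM} were derived from a continuum approximation, to first order in $\eps$. Corollary~\ref{cor:lattice} shows that they are exactly $H_\infty$-optimal for large discrete formations, for all $\eps<\min(k_0,\,b_0\sqrt{k_0}/2)$. The simulations in~\cite{HBM} use $k_0=0.01$, $b_0=0.05$ and $\eps\le0.001$, which lie in this range. In two dimensions they have $b_0^2=0.0025$ and $2\bar\kappa=0.08$. Diagonal dominance therefore does not explain the improvement reported there, and Theorem~\ref{thm:res}(b) does.

The ellipse theorem of~\cite{KOI} locates eigenvalues, and so it addresses stability. Eigenvalues alone cannot give Theorem~\ref{thm:res}. The matrix $L$ of the mistuned chain has real positive spectrum, so the chain is stable for every $b_0>0$. Yet its disturbance gain is exponentially large when $k_0b_0^2<4\eps^2$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
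\section{Conclusion}

For formations with absolute velocity feedback and enough damping, asymmetric position gains reduce the disturbance gain from order $1/\lambda$ to order $1/\sqrt\lambda$ on every information graph. No controller of the form considered in Section~\ref{sec:discussion} with bounded static gain achieves a better order. Arbitrarily small mistuning achieves this order on graphs of subexponential growth, with any positive damping. On families closed under taking connected subgraphs, the critical gain ratio is the square root of the growth rate.

Several questions remain. The exponent in Theorem~\ref{thm:scaling}(b) is a worst case, and a particular graph may do better; its optimum is given by~\eqref{eq:var} but lacks a geometric description. The control law is distributed, but computing its gains requires knowledge of the whole graph. Finally, the results do not cover formations that measure only relative velocities, or stochastic measures of performance.

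%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\appendix

\begin{IEEEproof}[Proof of Lemma~\ref{lem:weight}]
For $u\ge0$, let $\Phi(u)_i$ be the positive root $x$ of
\begin{align*}
\sigma x^2+(Kv)_i\,x=\sigma v_i^2+v_i(K^Tu)_i .
\end{align*}
The map $\Phi$ is continuous, and $0<\Phi(u)_i\le\big(v_i^2+v_i(K^Tu)_i/\sigma\big)^{1/2}$. It therefore maps the cube $[0,C]^N$ into itself when $C$ is large. By Brouwer's theorem it has a fixed point $u$. This vector is positive and satisfies~\eqref{eq:balance}.

To prove~\eqref{eq:coercive} we use the convexity behind the Donsker--Varadhan formula~\cite{DV}. Put $y_i=\sqrt{u_iv_i}$ and consider the convex function
\begin{align*}
F(h)=\sum_{i,j}K_{ij}\,y_iy_j\,e^{h_i-h_j}+\sigma\sum_iy_i^2\cosh2h_i,\qquad h\in\R^N .
\end{align*}
At the point $h_i=\frac12\log(u_i/v_i)$ we have
\begin{align*}
F(h)=u^TKv+\tfrac\sigma2\big(\|u\|^2+\|v\|^2\big),\qquad
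\frac{\partial F}{\partial h_i}=u_i(Kv)_i-v_i(K^Tu)_i+\sigma(u_i^2-v_i^2)=0 .
\end{align*}
So this point minimizes $F$.

Take $\hat u,\hat v$ from Lemma~\ref{lem:PF}(iii). They satisfy $(K\hat v+\sigma\hat u)_i=\kappa_i\hat v_i$ and $(K^T\hat u+\sigma\hat v)_i=\kappa_i\hat u_i$. Put $\hat h_i=\frac12\log(\hat u_i/\hat v_i)$ and $c_i=y_i/\sqrt{\hat u_i\hat v_i}$. Using $c_ic_j\le(c_i^2+c_j^2)/2$, we obtain
\begin{align*}
F(h)\le F(\hat h)&=\sum_{i,j}K_{ij}\hat u_i\hat v_j\,c_ic_j+\frac\sigma2\sum_ic_i^2(\hat u_i^2+\hat v_i^2)\\
&\le\frac12\sum_ic_i^2\Big[\hat u_i(K\hat v+\sigma\hat u)_i+\hat v_i(K^T\hat u+\sigma\hat v)_i\Big]
=\sum_i\kappa_iu_iv_i .
\end{align*}
Subtracting $u^TKv$ from both sides gives~\eqref{eq:coercive}.
\end{IEEEproof}

\end{document}
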